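# Can we reconstruct the ancestral state without knowing the model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency results for ancestral state reconstruction usually treat the model of trait evolution as known. There is a good reason: under Brownian motion with a trend, or the Ornstein–Uhlenbeck model, present-day species cannot distinguish a change in the ancestral state from a change in the drift. We show that, among smooth one-dimensional diffusions with inaccessible or reflecting boundaries, only these Gaussian models and their monotone transforms have this defect on every ultrametric tree. Suppose that a nested sequence of ultrametric trees contains many nearly independent pairs of species, of infinitely many ages. Then the big bang condition is necessary and sufficient for a single estimator to be consistent under all the other such diffusions, with the drift, diffusion coefficient and state space unknown. For nondegenerate diffusions between two reflecting bounds, a weaker assumption on the trees is enough, because the joint law of two species with a common stem already determines the ancestral state. Examples show that the big bang condition alone does not suffice.

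**Keywords:** ancestral state reconstruction, consistency, big bang condition, nonparametric identifiability, diffusion processes.

## 1 Introduction

Ancestral state reconstruction uses the traits of related species to infer the trait of their common ancestor. Whether this can be done consistently depends on the shape of the tree near its root. Fan and Roch (2018) identified the relevant property for discrete traits, the big bang condition: infinitely many lineages must be present arbitrarily soon after the root. Ho and Dinh (2022), building on Ané (2008), proved that the same condition governs Brownian motion (BM). Vu et al. (2022) extended it to a class containing the Ornstein–Uhlenbeck (OU), reflected BM, bounded BM and Cox–Ingersoll–Ross (CIR) models. Their estimator inverts a formula for the mean of a transformed trait, so it requires the model and its parameters to be known.

This requirement matters. When all species are observed at the same time, the ancestral state and the optimum of an OU model are not separately identifiable (Ho and Ané, 2014). A trend in BM causes the same problem, and directional change has defeated reconstruction on an experimentally known phylogeny (Oakley and Cunningham, 2000). One might expect matters to be worse when the drift and the diffusion coefficient are arbitrary unknown functions. We therefore ask: *for which diffusions do we need to know the model in order to reconstruct the ancestral state?*

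On sufficiently rich ultrametric trees, the answer is: only for BM and OU, up to a change of measurement scale. Under the big bang condition, one estimator is consistent for every other smooth scalar diffusion with inaccessible or reflecting boundaries. The reason is that young pairs of species reveal the diffusion coefficient, then the derivative of the drift, and then the product of the drift and its second derivative. Only an affine drift can hide a constant, and a reflecting boundary reveals that constant too. For nondegenerate diffusions with two reflecting bounds, a spectral argument shows that pairs of a single age suffice.

Several earlier works are related. Boucher et al. (2018) fit parametric non-Gaussian diffusions to phylogenies. For finite state spaces, Chang (1996) identifies a Markov model from triples of leaves, and Hormoz et al. (2015) infer transition rates from correlations between relatives. Hansen et al. (1998) and Gobet et al. (2004) recover a scalar diffusion from two observations of a stationary path. By reversibility, this would cover a pair of species whose ancestor is at equilibrium, but such a pair has forgotten the root. Hoffmann and Marguet (2019) observe the internal nodes of a tree, and Guan et al. (2025) use populations observed at several times. We observe only leaves, at one time, away from equilibrium. To our knowledge, neither identifiability nor consistency has been established for an unknown diffusion in this setting.

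## 2 Mathematical formulation

Let $(\mathbb T_n)$ be a known nested sequence of trees with a common root and positive edge lengths, where $\mathbb T_n$ has $n$ leaves. The trees are ultrametric: every leaf has depth $1$. Write $\mathbb T=\bigcup_n\mathbb T_n$. Points of $\mathbb T$ include interior points of edges, and $|u|$ is the depth of a point $u$. The *split* of two distinct leaves is their most recent common ancestor. The *age* of the pair is one minus the depth of its split.

**Definition 2.1** (Fan and Roch, 2018). The *big bang condition* holds if $\mathbb T$ has infinitely many points at each depth in $(0,1)$.

To learn the model, we also need splits away from the root. We use one of two conditions.

- **$(S_1)$** There are $0<s_0<s_1<s_2<1$ such that infinitely many points at depth $s_0$ have a descendant split with depth in $[s_1,s_2]$.
- **$(S_2)$** There are a point $u$, a number $s_1>|u|$ and an infinite set $S\subset[s_1,1)$ with the following property. For all $s\in S$ and $0<\epsilon<(s_1-|u|)/2$, infinitely many descendants of $u$ at distance $\epsilon$ from $u$ have a descendant split with depth within $\epsilon$ of $s$.

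Condition $(S_2)$ implies $(S_1)$, and neither implies the big bang condition. All three hold if every segment of $\mathbb T$ contains a split.

A *model* $M=(I,\sigma,b)$ is a diffusion without killing on an interval with interior $I\subset\mathbb R$, with generator
$$L=\tfrac12\sigma(y)^2\partial_y^2+b(y)\partial_y,\qquad \sigma,b\in C^\infty(I),\quad\sigma>0 .$$
Each endpoint of $I$, finite or not, is inaccessible or instantaneously reflecting. The trait starts from the ancestral state $\rho\in I$ and evolves independently along different branches. Its value at $u$ is $Y(u)$.

**Definition 2.2.** A model is *Gaussian* if it has the form $g(X)$, where $g:\mathbb R\to I$ is an increasing diffeomorphism and
$$dX_t=(c-\alpha X_t)\,dt+dB_t,\qquad c,\alpha\in\mathbb R. \tag{2.1}$$
It is *bounded* if $I$ is bounded and $\sigma,b$ extend smoothly to $\bar I$ with $\sigma>0$. Both endpoints of a bounded model are reflecting.

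In the Lamperti coordinate $x(y)=\int^y dy'/\sigma(y')$ we have
$$L=\tfrac12D^2+\beta D,\qquad D=\partial_x=\sigma\partial_y,\qquad \beta=b/\sigma-\sigma'/2 .$$
A model is Gaussian exactly when $D^2\beta\equiv0$ and $x(I)=\mathbb R$. So there are two kinds of non-Gaussian model. Either $D^2\beta\not\equiv0$, or the model is $g(X)$ with $X$ following (2.1) reflected in a half-line or a compact interval.

Let $P_t$ be the transition semigroup. We use three standard facts (see Itô and McKean, 1965, for the general theory).

- **(F1)** $P_t$ is a symmetric Markov semigroup on $L^2(m)$, where $m=\sigma^{-2}\exp\int 2b/\sigma^2$. On the domain of its generator, $\frac12\int\sigma^2|f'|^2m\le-\langle Lf,f\rangle_m$.
- **(F2)** For $t>0$ and $y\in I$, the law $P_t(y,\cdot)$ is carried by $I$ and has a smooth positive density there. By interior estimates for the backward equation, it is locally Lipschitz in $(t,y)$ in total variation.
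- **(F3)** Consider (2.1) with reflection, or a bounded model whose coefficients need only be $C^2$. Its transition density $p$ is positive and $C^1$ up to each reflecting endpoint, where $\frac12(\sigma^2p)'=bp$. Its path law is weakly continuous in the starting point, the endpoints and the coefficients (in $(c,\alpha)$ or in $C^1$, respectively). The continuity follows from the Lipschitz property of the Skorokhod map and Gronwall's inequality.

Two species that evolve together for time $t$ from the state $z$, and then separately for time $r$, have joint law
$$K_{t,r}(z)=\int P_t(z,dy)\;P_r(y,\cdot)\otimes P_r(y,\cdot).$$
By (F2), this law is weakly continuous in $(t,r,z)\in(0,\infty)^2\times I$. Objects attached to other models $\tilde M$ or $M_k$ carry a tilde or an index $k$.

## 3 A necessary and sufficient condition for consistency when the model is unknown

**Definition 3.1.** An estimator $\hat\rho_n$, based on the leaves of $\mathbb T_n$, is *consistent over* a class $\mathcal M$ of models if $\hat\rho_n\to\rho$ in probability for every $M\in\mathcal M$ and every $\rho\in I$. It may depend on the sequence of trees, but not on $M$.

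Our main result is the following.

**Theorem 3.1.** *Let $(\mathbb T_n)$ be nested ultrametric trees of height $1$.*

*(a) Assume $(S_2)$. There is an estimator consistent over all non-Gaussian models if and only if the big bang condition holds.*

*(b) Assume $(S_1)$. There is an estimator consistent over all bounded models if and only if the big bang condition holds.*

*(c) Let $M$ be Gaussian and $\rho,\tilde\rho\in I$. There is a Gaussian model $\tilde M$, with the same $I$ and $\sigma$, such that $(M,\rho)$ and $(\tilde M,\tilde\rho)$ give the same law to the leaves of every $\mathbb T_n$.*

Part (c) is essentially the observation of Ho and Ané (2014). It shows that excluding the Gaussian models in (a) is unavoidable. Parts (a) and (b) rest on two identifiability statements.

**Theorem 3.2.** *Let $M,\tilde M$ be models, $z\in I$ and $\tilde z\in\tilde I$.*

*(a) Let $R\subset(0,h)$ be infinite, with $\sup R<h$. If $K_{h-r,r}(z)=\tilde K_{h-r,r}(\tilde z)$ for all $r\in R$, then either $(M,z)=(\tilde M,\tilde z)$ or both models are Gaussian.*

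*(b) Let both models be bounded; the coefficients of $\tilde M$ need only be $C^2$. If $K_{t,r}(z)=\tilde K_{\tilde t,\tilde r}(\tilde z)$ for some $t,r,\tilde t,\tilde r>0$, then*
$$I=\tilde I,\qquad z=\tilde z,\qquad rL=\tilde r\tilde L,\qquad t/r=\tilde t/\tilde r .$$

Section 3.1 proves the negative statements in Theorem 3.1. Sections 3.2 and 3.3 prove Theorem 3.2. Identifiability alone does not give a consistent estimator over such large classes, so Section 3.2 works with sequences of models. Section 3.4 constructs the estimator.

### 3.1 Necessary condition

Suppose that $\mathbb T$ has finitely many points at some depth $s\in(0,1)$. Fix a bounded model; it is also non-Gaussian. By (F2), the values at these points have a positive joint density for every $\rho$. Their laws under two ancestral states are therefore at total variation distance less than $1$. By the Markov property, the same bound holds for the leaves of every $\mathbb T_n$, which rules out consistency. This is the argument of Vu et al. (2022).

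To prove Theorem 3.1(c), write $M$ as $g(X)$ with $X$ as in (2.1). At every point of depth $t$, add to $X$ the quantity
$$\delta(t)=-\gamma\int_t^1e^{\alpha(v-t)}\,dv .$$
Since $\delta'=\gamma-\alpha\delta$, the new process follows (2.1) with $c+\gamma$ in place of $c$. The leaves are unchanged because $\delta(1)=0$, and $\delta(0)$ takes every real value as $\gamma$ varies. ∎

### 3.2 Identifiability from pairs of many ages

Let $J$ be a compact interval with interior $J^\circ$. A sequence of models $M_k$ is *controlled on $J$* if $J\subset I_k$ and $\sigma_k,1/\sigma_k,b_k$ are bounded in $C^{12}(J)$. Nothing is assumed outside $J$. A constant sequence is controlled on every compact $J\subset I$.

Normalize $m_k$ to equal $1$ at the left end of $J$. It is then bounded above and below on $J$, uniformly in $k$. By (F1), the spectral theorem and the embedding $H^1(J)\subset C(J)$,
$$\sup_J|P^k_\zeta H|\le C\big(1+(\operatorname{Re}\zeta)^{-1/2}\big)\|H\|_{L^2(m_k)},\qquad \operatorname{Re}\zeta>0, \tag{3.1}$$
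with $C$ independent of $k$. For $y\in J$, the functional $H\mapsto P_\zeta^kH(y)$ is holomorphic in $\zeta$.

**Lemma 3.1.** *Let $M_k$ be controlled on $J$, let $z_k\in J$ and let $h>0$. For real $f\in C_c^\infty(J^\circ)$, put*
$$Q_k(r)=\int f\otimes f\;dK^k_{h-r,r}(z_k)=P^k_{h-r}\big[(P^k_rf)^2\big](z_k).$$

*(i) The functions $Q_k$ are equicontinuous on compact subsets of $(0,h)$.*

*(ii) Let $M$ be a model with $J\subset I$, let $z\in I$, and define $Q$ likewise. Let $R$ be as in Theorem 3.2(a). Suppose that $P^k_h(z_k,\cdot)\to P_h(z,\cdot)$ weakly, and that $Q_k(r)\to Q(r)$ for all $f$ and all $r\in R$. If $\sigma_k\to\tilde\sigma$ and $b_k\to\tilde b$ in $C^{11}(J)$, then on $J$,*
$$\tilde\sigma=\sigma,\qquad D\tilde\beta=D\beta,\qquad(\tilde\beta-\beta)\,D^2\beta=0. \tag{3.2}$$

*Proof.* A symmetric Markov semigroup extends to a holomorphic family of contractions of $L^4$ in the sector $|\arg r|<\pi/4$ (Stein, 1970, Chapter III). By (3.1), the $Q_k$ are thus holomorphic and locally uniformly bounded on $\{|\arg r|<\pi/4,\ \operatorname{Re}r<h\}$. This proves (i). The function $Q$ is holomorphic there too.

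If $R$ accumulates in $(0,h)$, Vitali's theorem gives $Q_k\to Q$ on all of $(0,h)$. Otherwise $R$ accumulates at $0$. In both cases $Q_k(r)\to Q(r)$ for arbitrarily small $r>0$.

We now expand at $r=0$, using the iterated gradients of Bakry and Émery (1985) and Ledoux (1995). Let $\Gamma_0(f,g)=fg$ and
$$\Gamma_{j+1}(f,g)=L\Gamma_j(f,g)-\Gamma_j(Lf,g)-\Gamma_j(f,Lg).$$
Write $\Gamma_jf=\Gamma_j(f,f)$ and $\nu=P_h(z,\cdot)$. For $f,H\in C_c^\infty(J^\circ)$, Dynkin's formula gives
$$\Big\|P_rf-\sum_{j\le3}\frac{r^j}{j!}L^jf\Big\|_\infty\le r^4\|L^4f\|_\infty,\qquad
\Big|P_{h-r}H(z)-\sum_{j\le3}\frac{(-r)^j}{j!}\nu(L^jH)\Big|\le r^4\|L^4H\|_\infty .$$
Square the first expansion and apply the second to each product $H=L^if\,L^jf$. Collecting powers of $r$ yields
$$Q(r)=\sum_{j\le3}\frac{(-r)^j}{j!}\,\nu(\Gamma_jf)+O(r^4).$$
The remainder involves at most twelve derivatives of the coefficients, all on $J$. So the same expansion holds for $Q_k$, uniformly in $k$.

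Let $\tilde\Gamma_j$ be the differential expressions built from $\tilde\sigma$ and $\tilde b$. For $j\le3$ we have $\Gamma_j^kf\to\tilde\Gamma_jf$ uniformly. Letting $k\to\infty$ and then $r\to0$ gives
$$\nu(\tilde\Gamma_jf-\Gamma_jf)=0,\qquad j=1,2,3. \tag{3.3}$$
From $L(fg)=fLg+gLf+Df\,Dg$ and $DLf=LDf+D\beta\,Df$, we compute
$$
\begin{aligned}
\Gamma_1f&=(Df)^2,\\
\Gamma_2f&=(D^2f)^2-2D\beta\,(Df)^2,\\
\Gamma_3f&=(D^3f)^2-6D\beta\,(D^2f)^2-6D^2\beta\,Df\,D^2f+\big[4(D\beta)^2-D^3\beta-2\beta D^2\beta\big](Df)^2 .
\end{aligned}
$$
If $w$ is continuous and $\nu(w\,(\partial_yf)^2)=0$ for all $f\in C_c^\infty(J^\circ)$, then $w=0$ on $J$. Indeed, $\nu$ has a positive density, and $f$ can be supported where $w$ has a strict sign.

We apply this to (3.3) three times. The case $j=1$ gives $\tilde\sigma=\sigma$, so $\tilde D=D$. The case $j=2$ then gives $D\tilde\beta=D\beta$. Finally, $\tilde\Gamma_3f-\Gamma_3f$ reduces to $-2(\tilde\beta-\beta)D^2\beta\,(Df)^2$, which gives the last identity in (3.2). ∎

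To recover the starting point, it is enough to know the generator near that point.

**Lemma 3.2.** *Let $M_k$ be controlled on $J$, and let $M$ be a model with $J\subset I$. Suppose that $\sigma_k\to\sigma$ and $b_k\to b$ uniformly on $J$. If $\rho_k\to\tilde\rho\in J^\circ$ and $P^k_h(\rho_k,\cdot)\to P_h(\rho,\cdot)$ weakly for some $h>0$ and $\rho\in I$, then $\tilde\rho=\rho$.*

*Proof.* For $f\in C_c^\infty(J^\circ)$, let $F_k(t;f)=P^k_tf(\rho_k)$. By (3.1), this is holomorphic in $\operatorname{Re}t>0$ and locally bounded by $C\|f\|_\infty$, uniformly in $k$.

We have $\partial_tF_k(t;f)=F_k(t;L_kf)$, and $L_kf\to Lf$ uniformly. Hence $\partial_tF_k(\cdot;f)-F_k(\cdot;Lf)$ tends to zero locally uniformly, together with all its derivatives. By induction, for every $j\ge 0$,
$$\partial_t^jF_k(h;f)=F_k(h;L^jf)+o(1)\longrightarrow P_hL^jf(\rho)=\partial_t^jP_tf(\rho)\big|_{t=h}.$$
Montel's theorem and the identity theorem now give $F_k(t;f)\to P_tf(\rho)$ for all $t>0$. Also, $|F_k(t;f)-f(\rho_k)|\le t\|L_kf\|_\infty$. Letting $k\to\infty$ and then $t\to0$ gives $f(\tilde\rho)=f(\rho)$. Since $f$ is arbitrary and $\tilde\rho\in J^\circ$, we get $\tilde\rho=\rho$. ∎

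*Proof of Theorem 3.2(a).* The marginals $P_h(z,\cdot)$ and $\tilde P_h(\tilde z,\cdot)$ agree, so $I=\tilde I$ by (F2). Apply Lemma 3.1 to the constant sequence $(\tilde M,\tilde z)$, on compact intervals exhausting $I$. It shows that $\tilde\sigma=\sigma$, that $\tilde\beta-\beta$ is a constant $\gamma$, and that $\gamma D^2\beta\equiv0$.

If $\gamma=0$, then $\tilde M=M$, and Lemma 3.2 gives $\tilde z=z$. If $\gamma\ne0$, both drifts are affine in $x$. Let $p$ be the density of the common marginal in the coordinate $x$. At a finite endpoint of $x(I)$, (F3) would give $2\beta p=p'=2\tilde\beta p$ with $p>0$, which is impossible. Hence $x(I)=\mathbb R$ and both models are Gaussian. ∎

### 3.3 Identifiability from one pair

*Proof of Theorem 3.2(b).* The two laws have the same support, so $I=\tilde I$. After rescaling time in each model, we may assume $r=\tilde r=1$.

We work in the complex space $L^2(I)$. The operators $L$ and $\tilde L$ have the same domain, namely the $H^2$ functions whose derivative vanishes at both endpoints. They are self-adjoint for the norms of $L^2(m)$ and $L^2(\tilde m)$, and both norms are equivalent to the usual norm $\|\cdot\|$. Let $\psi_0,\psi_1,\dots$ be the eigenfunctions of $-L$, orthonormal in $L^2(m)$, with eigenvalues $\lambda_0<\lambda_1<\cdots$.

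*Step 1: comparing the semigroups.* Integrating $f\otimes\bar f$ against the common law gives, for bounded $f$,
$$\int|P_1f|^2\,dP_t(z,\cdot)=\int|\tilde P_1f|^2\,d\tilde P_{\tilde t}(\tilde z,\cdot).$$
By (F3), both measures have densities bounded above and below. Hence
$$C^{-1}\|P_1f\|\le\|\tilde P_1f\|\le C\|P_1f\|. \tag{3.4}$$

Let $f$ be a finite linear combination of the $\psi_j$, so that $P_{-\zeta}f$ is defined for all complex $\zeta$. The function
$$U(\zeta)=\tilde P_\zeta P_{-\zeta}f$$
is bounded and continuous on the strip $0\le\operatorname{Re}\zeta\le1$, and holomorphic inside. For real $v$, the operators $P_{iv}$ and $\tilde P_{iv}$ are uniformly bounded. So $\|U(iv)\|\le C\|f\|$, and (3.4) gives $\|U(1+iv)\|\le C\|f\|$. By the three lines theorem, $\|U(\zeta)\|\le C\|f\|$ on the whole strip, with $C$ independent of $f$.

Taking $\zeta=1/2$ and using density, we get $\|\tilde P_{1/2}g\|\le C\|P_{1/2}g\|$ for all $g\in L^2(I)$. Exchanging the two models gives the reverse inequality. Next, Cauchy's estimate gives
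$$\|U'(1/2)\|=\|\tilde P_{1/2}(\tilde L-L)P_{-1/2}f\|\le C\|f\|.$$
With $f=\psi_j$, these bounds imply $\|P_{1/2}(\tilde L-L)\psi_j\|\le Ce^{-\lambda_j/2}$. Taking the inner product with $\psi_{j-p}$, we obtain
$$\big|\langle(\tilde L-L)\psi_j,\psi_{j-p}\rangle_m\big|\le Ce^{-(\lambda_j-\lambda_{j-p})/2}\le C,\qquad0\le p\le j. \tag{3.5}$$

*Step 2: the generators agree.* Use the Lamperti coordinate of $M$, rescaled to range over $[0,\pi]$, and let $m$ denote the speed density in this coordinate. Write $\tilde L-L=a_2(x)\partial_x^2+a_1(x)\partial_x$, with $a_1,a_2$ continuous.

The functions $\sqrt m\,\psi_j$ solve a Sturm–Liouville problem with a smooth potential and Robin boundary conditions. The classical asymptotics (Levitan and Sargsjan, 1991, Chapter 1) give, uniformly in $x$ and with $\omega=\sqrt{\pi m/2}$,
$$\omega\psi_j=\cos jx+O(1/j),\qquad \omega\psi_j'=-j\sin jx+O(1),\qquad \omega\psi_j''=-j^2\cos jx+O(j).$$
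Fix $p$, divide (3.5) by $j^2$ and let $j\to\infty$. The Riemann–Lebesgue lemma gives $\int_0^\pi a_2(x)\cos px\,dx=0$ for every $p\ge0$, so $a_2=0$. Now divide (3.5) by $j$ instead. This gives $\int_0^\pi a_1(x)\sin px\,dx=0$ for every $p\ge1$, so $a_1=0$. Thus $\tilde L=L$.

*Step 3: the starting points agree.* Say $\tilde t\ge t$. Equality of the marginals gives $e^{-(t+1)\lambda_j}\psi_j(z)=e^{-(\tilde t+1)\lambda_j}\psi_j(\tilde z)$ for all $j$. The $\psi_j$ span a dense subspace of $C(\bar I)$, so $P_{\tilde t-t}(\tilde z,\cdot)$ is the point mass at $z$. By (F2), $\tilde t=t$, and then $\tilde z=z$. ∎

### 3.4 Sufficient condition

Assume the big bang condition. In case (a), assume $(S_2)$ and let $\mathcal M$ be the class of non-Gaussian models. In case (b), assume $(S_1)$ and let $\mathcal M$ be the class of bounded models. We build a minimum distance estimator over a countable family of sets of models, in the spirit of Le Cam and Schwartz (1960).

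**Step 1: choosing the leaves.** For each large $k$, choose $k$ leaves descending from distinct points at depth $1/k$, as in Vu et al. (2022). This is the only use of the big bang condition.

We also choose a point $u_k$ and, for each $1\le\ell\le k$, a group of $k$ pairs of leaves. The pairs in a group descend from $k$ distinct points at distance $1/k$ below $u_k$. Different groups may overlap. Writing $r_{k\ell i}$ for the ages of the pairs, we require
$$h_k:=1-|u_k|\to h,\qquad\max_{\ell,i\le k}|r_{k\ell i}-r_\ell|\to0, \tag{3.6}$$
for some positive numbers $r_\ell$ with $\sup_\ell r_\ell<h$.

In case (a), condition $(S_2)$ provides this directly, with $u_k=u$ and with distinct $r_\ell$.

In case (b), all groups will be the same. For $0\le t<s_1$, let $N(t)$ count the points at depth $t$ that have a descendant split with depth in $[s_1,s_2]$. The function $N$ is nondecreasing, with $N(0)=1$ and $N(s_0)=\infty$. For large $k$ there is thus a depth $a_k<s_0$ with $N(a_k)<\infty=N(a_k+1/k)$.

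Some point $u_k$ at depth $a_k$ is then an ancestor of infinitely many points counted by $N(a_k+1/k)$. Choose $k$ of them whose split depths are within $1/k$ of one another. Along a subsequence, these depths and $a_k$ converge. At stage $k$, use the $k$th selection of this subsequence and keep only $k$ of its pairs. This gives (3.6).

**Step 2: data and predictions.** Let $\hat\pi_{k0}$ be the empirical law of the $k$ single leaves, and $\hat\pi_{k\ell}$ the empirical law of the pairs in group $\ell$. A *candidate* is a triple $\theta=(M,\rho,z)$ with $\rho,z\in I$, where $z$ stands for $Y(u_k)$. It predicts
$$\pi_{k0}(\theta)=P_1(\rho,\cdot),\qquad\pi_{k\ell}(\theta)=\frac1k\sum_{i=1}^kK_{h_k-r_{k\ell i},\,r_{k\ell i}}(z).$$
Metrize weak convergence on $\mathbb R$ and on $\mathbb R^2$ by $d_w(\mu,\mu')=\sum_{p\ge1}2^{-p}|\mu(f_p)-\mu'(f_p)|$, for suitable continuous functions with $|f_p|\le1$. Put $d(\pi,\pi')=\sum_{\ell=0}^k2^{-\ell}d_w(\pi_\ell,\pi'_\ell)$. We claim that, under the true $(M,\rho)$,
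$$\Pr\Big(d\big(\hat\pi_k,\pi_k(M,\rho,Y(u_k))\big)<k^{-1/4}\Big)\to1. \tag{3.7}$$

Fix a group, and let $w_1,\dots,w_k$ be the points from which its pairs descend. Given the process down to their depth, the pairs are independent. So the expected $d_w$-distance between $\hat\pi_{k\ell}$ and its conditional mean is at most $k^{-1/2}$.

Fix $0<\tau<h-\sup_\ell r_\ell$. For large $k$, the conditional law of pair $i$ and its predicted law are the images of $P_{\tau-1/k}(Y(w_i),\cdot)$ and $P_\tau(Y(u_k),\cdot)$ under one Markov kernel. Let $A\subset I$ be compact. On the event $\{Y(u_k)\in A\}$, (F2) bounds their total variation distance by
$$C\big(1/k+\min\{1,|Y(w_i)-Y(u_k)|\}\big).$$
The expectation of this bound on that event is $O(k^{-1/2})$, as one sees by stopping the diffusion when it leaves a compact neighbourhood of $A$.

These estimates are uniform in $\ell$ and $i$. They also apply to $\ell=0$, with the root in place of $u_k$. Finally, $Y(u_k)$ converges in law to $P_{1-h}(\rho,\cdot)$, so it is tight in $I$. Markov's inequality now proves (3.7).

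**Step 3: the estimator.** Consider candidates $\theta_k=(M_k,\rho_k,z_k)$ such that, along some subsequence,
$$P_1^k(\rho_k,\cdot)\to P_1(\rho,\cdot),\qquad\pi_{k\ell}(\theta_k)\to K_{h-r_\ell,r_\ell}(z)\quad\text{for every }\ell\ge1, \tag{3.8}$$
where $M\in\mathcal M$ and $\rho,z\in I$. Call a set $\Theta$ of candidates *stable* if (3.8), with all $\theta_k\in\Theta$, always forces $\rho_k\to\rho$ along that subsequence. Step 4 constructs stable sets $\Theta_1,\Theta_2,\dots$ with the following covering property: for every $M\in\mathcal M$, $\rho\in I$ and compact $A\subset I$, one of them contains $\{M\}\times\{\rho\}\times A$.

At stage $k$, find the least $i$ such that some $\theta\in\Theta_i$ satisfies $d(\hat\pi_k,\pi_k(\theta))<k^{-1/4}$. Report the ancestral state of such a $\theta$, or $0$ if there is none. For measurability, take the first such $\theta$ in a fixed countable subset of $\Theta_i$ whose predictions are dense in $\pi_k(\Theta_i)$. On $\mathbb T_n$, use the last stage whose leaves all belong to $\mathbb T_n$. This stage tends to infinity with $n$.

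To prove consistency, fix $\eta>0$ and a compact $A\subset I$ with $\Pr(Y(u_k)\in A)\ge1-\eta$ for large $k$. Let $\Theta_{i_0}$ contain $\{M\}\times\{\rho\}\times A$. By (3.7), for large $k$ the following holds with probability at least $1-2\eta$: the selected $\theta$ lies in $\Theta_1\cup\dots\cup\Theta_{i_0}$, and
$$d\big(\pi_k(\theta),\pi_k(M,\rho,z)\big)<2k^{-1/4}\quad\text{for some }z\in A.$$
The ancestral states of all such $\theta$ converge to $\rho$ uniformly as $k\to\infty$. Otherwise we could extract a subsequence of counterexamples lying in one $\Theta_i$, with convergent values of $z$. By (3.6) and the continuity of $K$, it would satisfy (3.8), contradicting stability. Hence the estimator is consistent.

**Step 4: the stable sets.** To check stability we may pass freely to further subsequences. Case (a) uses families (i) and (ii) below, and case (b) uses family (iii).

*(i) Models with $D^2\beta\not\equiv0$.* For an interval $J=[y_-,y_+]$ with rational endpoints and an integer $N\ge1$, take all candidates such that:

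- $J\subset I$, and $\sigma,1/\sigma,b$ have $C^{12}(J)$ norms at most $N$;
- $\max_J|D^2\beta|\ge1/N$;
- $\rho,z\in[y_-+1/N,\,y_+-1/N]$;
- $P_1(\rho,\cdot)$ gives mass at least $1/N$ to each of $(-\infty,y_-]$ and $[y_+,\infty)$.

These sets have the covering property for models with $D^2\beta\not\equiv0$. Suppose that (3.8) holds in one of them. The last requirement passes to the weak limit, so $J$ is contained in the interval $I$ of the limiting model $M$. By Arzelà–Ascoli, we may assume that $\sigma_k\to\tilde\sigma$ and $b_k\to\tilde b$ in $C^{11}(J)$, and that $\rho_k\to\tilde\rho\in J^\circ$.

Here $h_k=h$, so the marginals in (3.8) give $P_h^k(z_k,\cdot)\to P_h(z,\cdot)$. Also, (3.8) gives $k^{-1}\sum_iQ_k(r_{k\ell i})\to Q(r_\ell)$. By Lemma 3.1(i) and (3.6), $Q_k(r_\ell)\to Q(r_\ell)$ for every $\ell$. Thus (3.2) holds. In particular, $\tilde\beta-\beta$ is constant on $J$, and $\max_J|D^2\beta|=\max_J|D^2\tilde\beta|\ge1/N$. The constant is therefore zero, and Lemma 3.2 gives $\tilde\rho=\rho$.

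*(ii) The other non-Gaussian models.* These are the models $g(X)$, where $X$ follows (2.1) reflected in $[0,\infty)$, $(-\infty,0]$ or $[0,a]$. For each of the three types, the vector $(c,\alpha,g^{-1}(\rho),g^{-1}(z))$, together with $a$ for the third type, ranges over an open subset of a Euclidean space. Exhaust this subset by countably many compact sets. For each compact set, take all candidates with parameters in it, with $g$ an arbitrary increasing diffeomorphism of the interiors. These sets have the covering property for the models in question.

Suppose that (3.8) holds in one of them. We may assume that the parameters converge to those of a process $\tilde X$, with $g_k^{-1}(\rho_k)\to\xi$ and $g_k^{-1}(z_k)\to\xi'$. Let $F_k$ be the distribution function of $X_k$ at time $1$, started from $g_k^{-1}(\rho_k)$. Let $\tilde F$ be that of $\tilde X$ at time $1$, started from $\xi$. Let $G_k$ and $G$ be the distribution functions of $P^k_1(\rho_k,\cdot)$ and $P_1(\rho,\cdot)$. By (F3) and (3.8),
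$$g_k=G_k^{-1}\circ F_k\longrightarrow\tilde g:=G^{-1}\circ\tilde F$$
locally uniformly in the interior of the state space of $\tilde X$. By (F2), $\tilde g$ is a diffeomorphism from this interior onto $I$.

Hence $\tilde M=\tilde g(\tilde X)$ is a non-Gaussian model, and $\rho_k\to\tilde\rho:=\tilde g(\xi)$. By (F3) and the continuous mapping theorem, the limits in (3.8) also equal $\tilde P_1(\tilde\rho,\cdot)$ and $\tilde K_{h-r_\ell,r_\ell}(\tilde g(\xi'))$. Theorem 3.2(a) gives $\tilde M=M$. Lemma 3.2, applied to a constant sequence, gives $\tilde\rho=\rho$.

*(iii) Bounded models.* For an integer $N$, take all bounded candidates such that $I\subset[-N,N]$, the functions $\sigma,1/\sigma,b$ have $C^3(\bar I)$ norms at most $N$, and $\rho,z$ are at distance at least $1/N$ from the endpoints. These sets have the covering property for bounded models.

Under (3.8), we may assume that the endpoints converge, that $\rho_k\to\tilde\rho$ and that $z_k\to\tilde z$. We may also assume that the coefficients converge in $C^2$, after an affine identification of the intervals. Call the limiting model $\tilde M$. By (F3), $\tilde K_{h-r_1,r_1}(\tilde z)=K_{h-r_1,r_1}(z)$ and $\tilde P_1(\tilde\rho,\cdot)=P_1(\rho,\cdot)$. Theorem 3.2(b) gives $\tilde M=M$, and Lemma 3.2 gives $\tilde\rho=\rho$.

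This completes the proof of Theorem 3.1. ∎

## 4 Applications

### 4.1 Reflected BM, bounded BM and CIR models

A model is non-Gaussian whenever $\int dy/\sigma(y)$ converges at an endpoint of $I$. This holds for reflected and bounded BM. It also holds for the CIR model
$$dY=\alpha(\mu-Y)\,dt+\sigma_0\sqrt Y\,dB,\qquad\alpha,\mu,\sigma_0>0,$$
for which the endpoint $0$ is inaccessible or instantaneously reflecting. Theorem 3.1(a) gives the following.

**Corollary 4.1.** *Under $(S_2)$ and the big bang condition, one estimator is consistent for all reflected BM, bounded BM and CIR models, and for all their images under increasing diffeomorphisms.*

### 4.2 OU model and evolutionary landscapes

Consider a nonexplosive model $dY=-V'(Y)\,dt+\sigma_0\,dB$ on $\mathbb R$ with a smooth potential $V$, as in Boucher et al. (2018). It is Gaussian exactly when $V$ is a polynomial of degree at most two. Under $(S_2)$ and the big bang condition, the ancestral state can be reconstructed for every other potential, without knowing $V$ or $\sigma_0$. This includes every nonzero, smooth, compactly supported perturbation of the OU potential. With two reflecting bounds, every smooth potential is allowed, including a linear trend, and $(S_1)$ can replace $(S_2)$.

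### 4.3 Trees made of independent clades

Attach to the root an i.i.d. sequence of finite ultrametric clades of height $1$, each with a stem of positive length. The big bang condition holds. Condition $(S_1)$ holds almost surely if a clade has at least two species with positive probability. For Yule clades, the first split has a positive density on $(0,1)$, so $(S_2)$ holds almost surely.

The next result shows that the big bang condition alone is not enough. Splits can be too close to the root, or too close to the leaves.

**Theorem 4.1.** *Let $\mathbb T$ consist of infinitely many two-species clades that meet only at the root, with splits at depths $t_i\in[0,1)$.*

*(a) If $\sum_it_i^2<\infty$, no estimator is consistent over all bounded models. This includes the star tree.*

*(b) If $\sum_i(1-t_i)<\infty$, no estimator is consistent over all non-Gaussian models, even those with $I=(0,\infty)$ and $\sigma=1$.*

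*Proof.* It suffices to find two models with different ancestral states under which the laws of the whole sequence of leaves are equivalent. By Kakutani (1948), two products of pairwise equivalent laws are equivalent if the squared Hellinger distances between the factors are summable.

(a) Let $X$ be BM reflected in $[0,1]$ and started from $\xi\in(0,1)$, with transition density $p_t$. Let $F_\xi$ be the distribution function of $X_1$. The model $F_\xi(X)$ is bounded, and each leaf is uniform on $[0,1]$. Its ancestral state $F_\xi(\xi)$ tends to $0$ as $\xi\to0$ and to $1$ as $\xi\to1$.

In the coordinate $X$, a pair with its split at depth $t$ has density
$$p_1(\xi,y)\,p_1(\xi,y')+\operatorname{Cov}\big(p_{1-t}(X_t,y),\,p_{1-t}(X_t,y')\big).$$
For $t\le1/2$, the functions $p_{1-t}(\cdot,y)$ are uniformly Lipschitz, so the covariance is $O(t)$. After applying $F_\xi$, the $i$th pair thus has a positive density equal to $1+O(t_i)$. For every $\xi$, the law of the leaves is therefore equivalent to that of independent uniform variables.

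(b) For $a>0$, consider $dY=a\tanh(aY)\,dt+dB$, reflected at $0$. This is the Doob transform of reflected BM by $\cosh(ay)$. Started from $\rho>0$, its density at time $t$ is
$$\sqrt{\frac2{\pi t}}\;\exp\Big(-\frac{y^2+\rho^2}{2t}-\frac{a^2t}2\Big)\,\frac{\cosh(ay)\cosh(\rho y/t)}{\cosh(a\rho)} .$$
At $t=1$ this is symmetric in $(a,\rho)$, an instance of time inversion (Watanabe, 1975).

Compare $(a,\rho)=(1,2)$ with $(a,\rho)=(2,1)$. By the formula, the squared Hellinger distance between their laws at time $t_i$ is $O((1-t_i)^2)$. Both drifts are bounded. Given the state at the split, Girsanov's theorem thus bounds the relative entropy between the two laws of the pair by $C(1-t_i)$. The squared Hellinger distance for the $i$th pair is therefore $O(1-t_i)$, which is summable. ∎

## 5 Discussion and Conclusion

On ultrametric trees satisfying $(S_2)$, the big bang condition still characterizes consistent reconstruction when the diffusion is unknown, provided that it is not Gaussian. For bounded models, $(S_1)$ is enough. Within our class of diffusions, the familiar confounding of the ancestral state with a trend is thus special to BM, OU and their monotone transforms.

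The results are qualitative. We give no rate of convergence, and the estimator is not intended as a practical algorithm. We expect the number of species needed to grow as the model approaches a Gaussian one. Time homogeneity is essential: if the drift may depend on time, a shift like the one in Section 3.1 applies to any diffusion on the line with constant $\sigma$.

Two questions remain open. First, we have not shown that $(S_1)$ or $(S_2)$ is necessary. Theorem 4.1 only shows that they cannot simply be dropped, and the exact condition on the trees is unknown. Second, we do not know whether pairs of a single known age identify every non-Gaussian model, as they do for bounded models.
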